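# A Short Proof of the Error Bound for Tree-Based Stochastic Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based stochastic factorization (TBSF) is an incremental counterpart of fitted Q-iteration with trees (FQIT). Its main guarantee, due to Barreto (2014), bounds the distance between the value functions of the two algorithms at every iteration. This note proves that bound in a few lines, with its original hypotheses and constant. The two algorithms agree on the first reward, and in both of them every later reward has its expectation in one fixed interval. Nothing else is needed. We also examine the second bound in the same paper, stated for actions that share their trees. Its upper inequality is false in general, and we prove a corrected version. Examples show that the main bound and the corrected one are both attained.

## 1 Introduction

Fitted Q-iteration with a fixed ensemble of trees (Ernst, Geurts, and Wehenkel 2005) solves a Markov decision process that has one state for each sample transition. Barreto (2014) observed that the transition matrices of this process factor through the leaves of the trees. Exchanging the factors, as proposed by Barreto and Fragoso (2011), gives a model whose size is the number of leaves. TBSF solves this second model, and Barreto's Proposition 1 bounds the resulting change in the value function.

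Other bounds for factored models are known. Barreto, Precup, and Pineau (2014) derive one from Sorg and Singh's (2009) theorem on soft homomorphisms, and Ávila Pires and Szepesvári (2016) obtain several through contraction arguments. These works allow inexact models, but they require one factor to be common to all actions. In TBSF both factors may depend on the action.

Our proof never follows the error from one iteration to the next. It looks at each model separately and places both answers in the same interval. The interval comes from Barreto, who remarks that his bound matches the spread of values in a process with suitably restricted rewards. The rewards of TBSF's model need not obey that restriction. Their *expectations after a transition* do, and this is enough. The proof uses no auxiliary lemma, no contraction or homomorphism theorem, and no induction beyond writing a value as a sum of rewards.

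Barreto's proofs appear in a separate supplement, which we were unable to obtain, and we know of no later proof. We therefore cannot offer a line-by-line comparison or rule out an overlap with his argument.

## 2 Value Iteration

A finite Markov decision process (MDP; Puterman 1994) is given by a discount factor $\gamma\in[0,1)$ and, for each action $a$ in a finite set $A$, a stochastic matrix $\mathbf P^a$ and a reward vector $\mathbf r^a$. Maxima of vectors and inequalities between them are taken entrywise. A scalar in a vector expression stands for a constant vector.

Value iteration starts from $\mathbf v_0=0$ and computes

$$\mathbf q_t^a=\mathbf r^a+\gamma\mathbf P^a\mathbf v_{t-1},\qquad \mathbf v_t=\max_a\mathbf q_t^a. \tag{1}$$

Substituting (1) into itself gives the usual expression

$$q_t^a(x)=r^a(x)+\sum_{k=1}^{t-1}\gamma^k\,E\{r^{a_k}(x_k)\}. \tag{2}$$

Here $(x_0,a_0)=(x,a)$, and the state $x_k$ is drawn from row $x_{k-1}$ of $\mathbf P^{a_{k-1}}$. For $k\ge1$, the action $a_k$ is the first $b\in A$ maximizing $q^b_{t-k}(x_k)$, so it is a function of $x_k$. We denote the total weight of the sum in (2) by

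$$g_t=\sum_{k=1}^{t-1}\gamma^k=\frac{\gamma-\gamma^t}{1-\gamma}.$$

Thus $g_1=0$ and $g_{t+1}=\gamma(1+g_t)$.

## 3 Fitted Q-Iteration

The data are $n$ transitions. The $i$-th one starts in $s_i$, uses action $\mathrm{act}(i)$, earns reward $r_i$, and ends in $\hat s_i$. Each action $a$ has an ensemble of $|T^a|$ trees, and the leaves of each tree partition the state space. We keep Barreto's assumptions and their numbering:

(i) The trees do not change between iterations.

(ii) Every ensemble has $m$ leaves in total.

Call the leaves for action $a$ $\bar T^a_1,\dots,\bar T^a_m$. Let $n^a_j$ count the transitions that use $a$ and start in $\bar T^a_j$. This count is positive, as it must be for the leaf to have an average. Define the stochastic matrices $\mathbf D^a\in\mathbb R^{n\times m}$ and $\mathbf K^a\in\mathbb R^{m\times n}$ by

$$d^a_{ij}=\frac{I\{\hat s_i\in\bar T^a_j\}}{|T^a|},\qquad k^a_{ji}=\frac{I\{\mathrm{act}(i)=a\text{ and }s_i\in\bar T^a_j\}}{n^a_j},$$

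where $I$ is the indicator function. The matrix $\mathbf K^a$ averages over the samples in a leaf, and $\mathbf D^a$ averages over the leaves that contain a state.

FQIT applies these two averages to its regression targets. If $\mathbf r$ is the vector of sampled rewards, it computes $\hat{\mathbf q}^a_t=\mathbf D^a\mathbf K^a(\mathbf r+\gamma\hat{\mathbf v}_{t-1})$. With $\bar{\mathbf r}^a=\mathbf K^a\mathbf r$, this is iteration (1) in the MDP

$$\hat M:\qquad \hat{\mathbf P}^a=\mathbf D^a\mathbf K^a,\qquad \hat{\mathbf r}^a=\mathbf D^a\bar{\mathbf r}^a.$$

The value $\hat Q_t(\hat s_i,a)$ is the $i$-th entry of $\hat{\mathbf q}^a_t$.

## 4 Tree-Based Stochastic Factorization

The batch version of TBSF runs iteration (1) in the $m$-state MDP $\bar M$ with transition matrices $\bar{\mathbf P}^a=\mathbf K^a\mathbf D^a$ and rewards $\bar{\mathbf r}^a$. We write $\bar{\mathbf q}^a_t$ and $\bar{\mathbf v}_t$ for its iterates. The algorithm returns

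$$\tilde{\mathbf q}^a_t=\mathbf D^a\bar{\mathbf q}^a_t,$$

whose $i$-th entry is $\tilde Q_t(\hat s_i,a)$.

## 5 Theoretical Analysis

The main bound has one more hypothesis:

(iii) Every ensemble has $|T|$ trees.

The trees themselves may differ from one action to another. Put $\bar{\mathbf r}^+=\max_a\bar{\mathbf r}^a$ and $\bar{\mathbf r}^-=\min_a\bar{\mathbf r}^a$. Adding the $|T|$ largest entries of $\bar{\mathbf r}^+$ gives $\bar R^+_{\max}$, and adding the $|T|$ smallest entries of $\bar{\mathbf r}^-$ gives $\bar R^-_{\min}$.

**Proposition 1** (Barreto 2014). *Under Assumptions (i)–(iii), for all $t>0$, all $\hat s_i$, and all $a$,*

$$|\hat Q_t(\hat s_i,a)-\tilde Q_t(\hat s_i,a)|\le\frac1{|T|}\,\frac{\gamma-\gamma^t}{1-\gamma}\left(\bar R^+_{\max}-\bar R^-_{\min}\right).$$

*Proof.* Let $L=\bar R^-_{\min}/|T|$ and $U=\bar R^+_{\max}/|T|$. A row $\mathbf d$ of any $\mathbf D^b$ averages $|T|$ distinct coordinates, so

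$$L\le\mathbf d\mathbf u\le U\quad\text{whenever}\quad\bar{\mathbf r}^-\le\mathbf u\le\bar{\mathbf r}^+.$$

In both models, each expectation in (2) is a convex combination of such numbers $\mathbf d\mathbf u$:

- In $\hat M$, every reward already has the form $\mathbf d\bar{\mathbf r}^b$.
- In $\bar M$, the distribution of $x_k$ for $k\ge1$ is a mixture of rows of the matrices $\mathbf K^b\mathbf D^b$, hence a mixture of rows $\mathbf d$. Take $u_j$ to be the reward earned at step $k$ when $x_k=j$.

Therefore (2) gives

$$g_tL\le\hat{\mathbf q}^a_t-\mathbf D^a\bar{\mathbf r}^a\le g_tU,\qquad g_tL\le\bar{\mathbf q}^a_t-\bar{\mathbf r}^a\le g_tU. \tag{3}$$

Multiplying the second pair of inequalities by the stochastic matrix $\mathbf D^a$ puts $\tilde{\mathbf q}^a_t-\mathbf D^a\bar{\mathbf r}^a$ between $g_tL$ and $g_tU$ as well. Hence $|\hat{\mathbf q}^a_t-\tilde{\mathbf q}^a_t|\le g_t(U-L)$. ∎

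The argument does not use the fact that the actions $a_k$ are maximizers. The same bound thus holds for the $t$-step action values of any two policies, one followed in $\hat M$ and the other in $\bar M$.

### Shared Trees

The rest of this section is not needed for Proposition 1. It concerns Barreto's second result, which assumes in addition:

(iv) All actions use the same trees, with the leaves numbered alike, so that $\mathbf D^a=\mathbf D$ for all $a$.

Put $\bar{\mathbf r}^{\rm dif}=\bar{\mathbf r}^+-\bar{\mathbf r}^-$. Adding the $|T|$ largest entries of $\bar{\mathbf r}^{\rm dif}$ gives $\bar R_{\rm dif}$, and adding the $|T|$ smallest entries of $\bar{\mathbf r}^+$ gives $\bar R^+_{\min}$. Proposition 2 of Barreto (2014) asserts that, for $t>0$,

$$0\le\tilde{\mathbf q}^a_t-\hat{\mathbf q}^a_t\le\frac1{|T|}\left[\gamma\bar R_{\rm dif}+\frac{\gamma^2-\gamma^t}{1-\gamma}\left(\bar R^+_{\max}-\bar R^+_{\min}\right)\right]. \tag{4}$$

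The lower inequality is true, but the upper one fails in the second example of Section 6. In $\bar M$ the agent chooses an action for each leaf, whereas in $\hat M$ one action must serve all the leaves that contain a state. The first term of (4) accounts for this advantage once, although it can recur at every step. Changing the coefficient of that term repairs the bound.

**Proposition 2.** *Under Assumptions (i)–(iv), for all $a$ we have $\tilde{\mathbf q}^a_1=\hat{\mathbf q}^a_1$ and, for $t\ge2$,*

$$0\le\tilde{\mathbf q}^a_t-\hat{\mathbf q}^a_t\le\frac1{|T|}\left[\Big(1-\frac1{|T|}\Big)g_t\,\bar R_{\rm dif}+\frac{\gamma^2-\gamma^t}{1-\gamma}\left(\bar R^+_{\max}-\bar R^+_{\min}\right)\right].$$

*Proof.* Since $\mathbf D\bar{\mathbf P}^a=\mathbf D\mathbf K^a\mathbf D=\hat{\mathbf P}^a\mathbf D$, iteration (1) gives, for $t\ge0$,

$$\tilde{\mathbf q}^a_{t+1}-\hat{\mathbf q}^a_{t+1}=\gamma\hat{\mathbf P}^a(\mathbf D\bar{\mathbf v}_t-\hat{\mathbf v}_t). \tag{5}$$

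The right-hand side vanishes at $t=0$. If $\tilde{\mathbf q}^b_t\ge\hat{\mathbf q}^b_t$ for all $b$, then $\mathbf D\bar{\mathbf v}_t\ge\max_b\mathbf D\bar{\mathbf q}^b_t\ge\hat{\mathbf v}_t$. The lower bound thus follows from (5) by induction.

For the upper bound, let $L^+=\bar R^+_{\min}/|T|$ and $\delta=(1-1/|T|)\bar R_{\rm dif}/|T|$. Fix $i$, and let $J$ index the $|T|$ leaves containing $\hat s_i$. Choose $l\in J$ with the largest $\bar r^{\rm dif}_l$, and an action $b$ with $\bar r^b_l=\bar r^+_l$. Then

$$\sum_{j\in J}(\bar r^+_j-\bar r^b_j)\le\sum_{j\in J\setminus\{l\}}\bar r^{\rm dif}_j\le\Big(1-\frac1{|T|}\Big)\sum_{j\in J}\bar r^{\rm dif}_j\le|T|\,\delta.$$

As $i$ was arbitrary, $\hat{\mathbf v}_1\ge\mathbf D\bar{\mathbf r}^+-\delta\ge L^+-\delta$. By (1) we also have $\hat{\mathbf v}_{t+1}\ge\hat{\mathbf v}_1+\gamma\min_i\hat v_t(i)$. Induction on $t\ge1$ now yields

$$\hat{\mathbf v}_t\ge\hat{\mathbf v}_1+g_t(L^+-\delta)\ge\mathbf D\bar{\mathbf r}^+-(1+g_t)\delta+g_tL^+.$$

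On the other hand, (3) gives $\bar{\mathbf v}_t\le\bar{\mathbf r}^++g_tU$. Inserting both estimates in (5), we get

$$\tilde{\mathbf q}^a_{t+1}-\hat{\mathbf q}^a_{t+1}\le g_{t+1}\delta+\gamma g_t(U-L^+),$$

which is the stated bound at iteration $t+1$. ∎

The identity $\mathbf D\bar{\mathbf P}^a=\hat{\mathbf P}^a\mathbf D$ is the soft-homomorphism relation of Sorg and Singh (2009). The exchange of a maximum and an average used for the lower bound is a standard device; see, for instance, Hauskrecht (2000).

Proposition 2 implies the original claim (4) whenever $t\ge2$ and

$$(1-1/|T|)\,g_t\le\gamma. \tag{6}$$

This covers $t=2$, and it covers every $t\ge2$ if $\gamma\le1/|T|$. The next section shows that condition (6) cannot be weakened.

## 6 Examples

In both examples $\bar{\mathbf r}^+$ is the constant vector $1$. Stochastic matrices preserve constants, so induction in (1) gives $\bar{\mathbf q}^a_t=\bar{\mathbf r}^a+g_t$ and $\bar{\mathbf v}_t=1+g_t$ for $t\ge1$. Consequently,

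$$\tilde{\mathbf q}^a_t=\hat{\mathbf r}^a+g_t. \tag{7}$$

The first example attains the bound of Proposition 1. Take the states $\{0,1\}$ and two actions. For each action and each state $s$, record one transition from $s$ to $0$ with reward $s$. Let every tree have the leaves $\{0\}$ and $\{1\}$, listed in this order for the first action and in the opposite order for the second. Then

$$\bar{\mathbf r}^1=(0,1,\dots,0,1),\qquad\bar{\mathbf r}^2=(1,0,\dots,1,0),$$

so $\bar{\mathbf r}^+=1$ and $\bar{\mathbf r}^-=0$. Every transition ends in $0$, so $\hat{\mathbf r}^a=0$ and $\hat{\mathbf q}^a_t=0$. By (7) the two algorithms differ by $g_t$. This equals the bound for every $|T|$, $\gamma$, and $t$.

The second example attains the bound of Proposition 2 and refutes (4). Let $\tau=|T|\ge2$, and take the states $\{-1,1\}^\tau$ and the actions $\{1,\dots,\tau\}$. For every action, tree $l$ has the two leaves $\{s:s^{(l)}=\sigma\}$ with $\sigma=\pm1$, where $s^{(l)}$ is the $l$-th coordinate of $s$. For each action $a$ and each state $s$, record one transition from $s$ to $(1,\dots,1)$ with reward

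$$s^{(a)}-\sum_{l\ne a}s^{(l)}.$$

On the leaf $s^{(l)}=\sigma$ the other coordinates average to zero. The mean reward there is $\sigma$ if $a=l$ and $-\sigma$ otherwise. Hence $\bar{\mathbf r}^+=1$ and $\bar{\mathbf r}^-=-1$, which gives $\bar R_{\rm dif}=2\tau$ and $\bar R^+_{\max}=\bar R^+_{\min}$.

Every reward in $\hat M$ equals $c=(2-\tau)/\tau$, so $\hat{\mathbf q}^a_t=c+cg_t$. By (7),

$$\tilde{\mathbf q}^a_t-\hat{\mathbf q}^a_t=(1-c)g_t=2(1-1/\tau)\,g_t.$$

This is exactly the upper bound in Proposition 2. The upper bound in (4) is $2\gamma$, so it is violated whenever (6) fails. With two trees and $\gamma=0.9$, for instance, (4) allows a difference of $1.8$. The actual difference is $2.439$ at $t=4$ and tends to $9$.

## 7 Conclusion

The main error bound for TBSF follows from one property of tree ensembles: in either model, every expected reward after the first is a mixture of averages over $|T|$ distinct leaves. This yields Barreto's Proposition 1 in full, and its constant cannot be lowered. For shared trees and given $|T|$, $\gamma$, and $t\ge2$, the published bound (4) holds for all problems exactly when (6) does. Proposition 2 provides a bound that is valid without that condition.
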